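# Zero-Shot Domain Adaptation with Few Shared Features: A Moment Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zero-shot domain adaptation seeks a predictor for a target domain using labels from a source domain alone. A standard route is to reduce each domain to $k$ dimensions with unlabeled data, and then to connect the two reductions through shared features, called *pivots*. The published guarantees for general distributions call for $k$ pivots. In practice far fewer often suffice when the two reductions have a similar shape.

We prove that $\mathrm{polylog}(k)$ random pivots are enough, in polynomial time and with polynomially many samples. We assume that the low-order moments of the two reductions nearly agree after an unknown rotation. The moments themselves are arbitrary: we need no independence, low rank or spectral gap. On every such problem, our error is within a factor of two of what approximate symmetries force on any method, up to a polynomial change in the tolerance. If the moments have no approximate continuous symmetry, the algorithm recovers the whole rotation. In this generality $\log_2 k$ pivots are necessary.

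## 1. Introduction

A predictor trained in one domain must often be used in another, where the most useful features never appeared in training. Blitzer, Foster and Kakade [2009] explained how this can succeed without target labels. Unlabeled data supply a $k$-dimensional representation of each domain, and each shared feature supplies one linear equation for the target predictor. Transfer is perfect when these equations have rank $k$. They remark that nothing more can be deduced without further assumptions.

This rank condition is most demanding when adaptation is most needed, since distant domains share few features. Yet two languages can be aligned from 25 translated words [Artetxe et al., 2017], far fewer than the dimension of their embeddings. Methods that achieve this rely on one further assumption, that the two representations have nearly the same shape. They then search for a matching rotation by non-convex optimization. We ask whether this assumption can replace the rank condition in general, with an efficient algorithm and a finite sample.

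An example shows why it might. Suppose that reviews of books and reviews of appliances are each reduced to a vector $H\in\mathbb R^k$, and that the two distributions differ by a rotation $R$. The word *excellent* gives a direction $a$ in the first domain and the direction $Ra$ in the second. It also gives a matrix $\mathbb E[\langle a,H\rangle HH^\top]$, which describes how the other directions interact in favorable reviews. The two versions $A,A'$ of this matrix satisfy $RA=A'R$, so one pivot has produced $k^2$ linear equations for $R$.

Such equations can be redundant or badly conditioned. One can solve for part of $R$ and use that part to generate new equations, but each repetition may multiply the sampling error. For a Gaussian distribution, the shape gives no help at all. A general algorithm has to handle every mixture of these behaviors.

We give such an algorithm. It has three ingredients.

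1. A convex projection writes any tensor, up to a small error, in terms of tensors of lower order.
2. A second convex program turns polylogarithmically many pivots into a well-conditioned linear system, whose solution identifies these lower-order tensors in the target domain.
3. After a constant number of rounds only vectors and matrices remain. We match these directly, and convert any remaining error into an approximate symmetry of the problem.

The depth of the recursion is bounded by the order of the moments and does not grow with $k$. This keeps the sample size polynomial. The exponents are large, and we have not tried to make the algorithm practical.

### 1.1. Related Work

Pivots come from structural correspondence learning [Blitzer et al., 2006]. The analyses of Blitzer et al. [2009, 2011] do not assume that the domains have a similar shape, so our assumptions are stronger than theirs. The assumption is standard in work on aligning embeddings [Mikolov et al., 2013].

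Under assumptions of this kind, Gulrajani and Hashimoto [2022] give sufficient conditions on third moments for a linear map between domains to be identifiable. Sturma et al. [2023] align mixtures of independent components with distinct asymmetric laws. Timilsina et al. [2024] treat general absolutely continuous latent distributions using $k$ paired examples. These last two papers also allow domain-specific components, which we take to be removed by the dimensionality reduction. Shrestha et al. [2026] prove that one pair identifies a nonlinear map with a suitably sparse Jacobian. Syrota et al. [2026] prove identifiability and consistency for global minimizers of an alignment objective. Chizewer et al. [2026] give efficient algorithms for orthogonal isomorphism of random tensors. We know of no published guarantee for arbitrary moments that combines polynomial time, polynomial sample size and $o(k)$ pivots.

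Several of our tools have precedents. Splitting a tensor along its large flattenings is the idea behind the regularity lemma of De and Servedio [2014]. The program in Section 4.3 is a regularized row-plus-column decomposition, as in Lust-Piquard and Pisier [1991]. The iterated Khintchine inequality goes back to Haagerup and Pisier [1993]. Our use of the covariance of a random matrix follows Bandeira et al. [2023], and our use of fresh batches follows Gross [2011].

## 2. The Setting

There is a source domain $s$ and a target domain $t$. Each has a distribution over inputs $X$ and labels $Y\in\mathbb R$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm.

**Assumption 1.** *(Dimensionality Reduction) For each domain $d$ we know a map $\Pi_d$ into $\mathbb R^k$, $k\ge2$, such that $H=\Pi_dX$ satisfies*

$$\mathbb E_d[HH^\top]=I,\qquad \mathbb E_d[Y\mid X]=\beta_d^\top H .$$

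This is the reduction assumption of Blitzer et al. [2009], in whitened coordinates. The excess target risk of an estimate $\hat\beta_t$ is $\mathrm{Risk}_t(\hat\beta_t)=|\hat\beta_t-\beta_t|^2$.

Fix an order $r\ge3$, and let $T_j^d=\mathbb E_d[H^{\otimes j}]$ for $j\le r$. For $g\in O(k)$, the tensor $g\cdot T$ is obtained by applying $g$ to every leg of $T$. We are given $m$ pivots, with source representations $a_i\in\mathbb R^k$ and target representations $b_i\in\mathbb R^k$. For a shared word these are $\Pi_se_i$ and $\Pi_te_i$, up to a common scale. They may also be the two representations of one example.

**Assumption 2.** *(Similar Shape, with tolerance $\varepsilon$) There is an unknown $R\in O(k)$ such that $\beta_t=R\beta_s$ and*

$$|R\cdot T_j^s-T_j^t|\le\varepsilon\quad(j\le r),\qquad |Ra_i-b_i|\le\varepsilon\quad(i\le m).$$

**Assumption 3.** *(Random Pivots) The $a_i$ are independent copies of a random vector $a$, drawn independently of the data, with*

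$$\mathbb E[a]=0,\qquad \mathbb E[aa^\top]\succeq I,\qquad \mathbb E\,e^{\langle u,a\rangle}\le e^{\kappa^2|u|^2/2}\ \text{ for all }u .$$

The law of $a$ need not be known. When $\varepsilon=0$ we have $\beta_t^\top b_i=\beta_s^\top a_i$, which is the transfer constraint of Blitzer et al. [2009]. For $m\le k$ standard Gaussian pivots, its minimum-norm solution has expected risk $(1-m/k)|\beta_s|^2$.

### 2.1. Symmetries

**Definition** Let $T_1,\dots,T_r$ be tensors on $\mathbb R^k$. A matrix $g\in O(k)$ is a *$\delta$-symmetry* if $|g\cdot T_j-T_j|\le\delta$ for all $j$ and $|ga_i-a_i|\le\delta$ for all $i$. The *ambiguity* $\omega(\delta)$ is the maximum of $|g\beta_s-\beta_s|$ over the $\delta$-symmetries of the source moments.

The ambiguity limits every method, however much data and time it has.

**Lemma 4.** *(Unavoidable Error) Given a problem satisfying Assumptions 1 and 2, there is a second one, with tolerance $\varepsilon+\delta$, that differs only in its target labels. Every zero-shot estimator has $\mathbb E\sqrt{\mathrm{Risk}_t}\ge\omega(\delta)/2$ on one of the two.*

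*Proof.* Let $g$ attain $\omega(\delta)$. Replace $R$ by $Rg$, and let the target label be $(Rg\beta_s)^\top H$. Assumption 2 holds with tolerance $\varepsilon+\delta$. The observations have the same distribution in both problems, and the two target predictors are at distance $\omega(\delta)$. □

For a skew-symmetric matrix $Z$, let $Z\circ T$ be the derivative of $e^{xZ}\cdot T$ at $x=0$.

**Definition** The tensors $T_1,\dots,T_r$ are *$\gamma$-rigid* if $\max_j|Z\circ T_j|\ge\gamma|Z|$ for every skew-symmetric $Z$.

Rigidity only constrains rotations near the identity, and it allows large finite symmetry groups. It can be checked, up to a factor $\sqrt r$, by computing one singular value.

**Example 1.** *(Skewed Topics) Let $H$ have independent centered coordinates with third moments equal to $\gamma>0$. Then $|Z\circ T_3|=\sqrt3\,\gamma|Z|$, so the moments are $\gamma$-rigid. If the coordinates are identically distributed, all $k!$ permutations preserve the distribution.*

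## 3. Transfer Learning

We first treat the case in which the moments are known to inverse polynomial accuracy. We then derive the finite sample guarantee.

### 3.1. Transfer from Approximate Moments

**Theorem 5.** *For every $r$ and $\kappa$ there are a constant $C$ and an algorithm with the following property. Let $0<\delta\le1/2$. Let $T_1,\dots,T_r$ be any fixed tensors, with $T_j$ of order $j$ and $|T_j|\le1$. Draw*

$$m\ge\big(C\log(k/\delta)\big)^C$$

*pivots as in Assumption 3. With probability at least $1-\delta$, the following holds for all $R\in O(k)$ and all $T_j'$, $b_i$ with*

$$|R\cdot T_j-T_j'|\le(\delta/k)^C,\qquad |Ra_i-b_i|\le(\delta/k)^C .$$

*Given $\delta$ and the $T_j,T_j',a_i,b_i$, the algorithm runs in time $\mathrm{poly}(k,m,1/\delta)$ and returns a matrix $M$ with $\|M\|\le1$ such that:*

- *(Optimal Transfer) There is a $\delta$-symmetry $g$ of $T_1,\dots,T_r$ with*
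$$|M\beta-R\beta|\le|g\beta-\beta|+\delta|\beta|\quad\text{for every }\beta\in\mathbb R^k .$$
- *(Perfect Transfer) If $T_1,\dots,T_r$ are $\delta$-rigid, then $\|M-R\|\le\delta$.*

The first claim involves no condition number. Whenever the algorithm fails to transfer a predictor, a symmetry accounts for the failure. The second claim says that a local condition implies global and efficient recovery. The proof is in Section 4.

**Remark 1.** *(Pivots Are Needed) In Example 1, let the coordinates be identically distributed and let $a$ be uniform on $\{\pm1\}^k$. If $m<\log_2k$, two coordinates agree in all pivots, and exchanging them is an exact symmetry. Hence no method can recover $R$. With no pivots, even finding some matching rotation is as hard as graph isomorphism: take $T_2$ proportional to an adjacency matrix and $T_3$ proportional to $\sum_ie_i^{\otimes3}$.*

### 3.2. Training with Finite Samples

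Suppose now that we have $n$ labeled source examples and $n$ unlabeled target examples. We compute $M$ from the empirical moments and set

$$\hat\beta_t=M\hat\beta_s,\qquad \hat\beta_s=\frac1n\sum_{(x,y)}y\,\Pi_sx . \tag{1}$$

**Corollary 6.** *(Generalization) Suppose Assumptions 1–3 hold and $|\beta_s|\le1$. Let $\nu\ge1$ bound $\mathbb E_s|H|^{2r}$, $\mathbb E_t|H|^{2r}$ and $\mathbb E_s[Y^2|H|^2]$, and let $0<\delta\le 1/2$. There is a constant $C'=C'(r,\kappa)$ such that, if*

$$m\ge\big(C'\log(k\nu/\delta)\big)^{C'},\qquad n\ge(k\nu/\delta)^{C'},\qquad \varepsilon\le(k\nu/\delta)^{-C'},$$

*then with probability at least $1-\delta$,*

$$\sqrt{\mathrm{Risk}_t(\hat\beta_t)}\le\omega(\delta)+\delta .$$

*If the source moments are $\delta$-rigid, the bound improves to $\delta$.*

By Lemma 4, a method that is valid at tolerance $2\delta$ cannot guarantee error below $\omega(\delta)/2$. Our estimator comes within a factor of two of this, plus $\delta$, on every problem. What it gives up is a polynomial factor in the tolerance.

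*Proof.* Let $\delta'=\delta/(8\sqrt\nu)$ and $\varepsilon'=(\delta'/k)^C/(3r)$. The mean squared error of each empirical moment, and of $\hat\beta_s$, is at most $\nu/n$. For large $C'$ we have $\varepsilon\le\varepsilon'$, and all these errors are at most $\varepsilon'$ with probability $1-\delta/2$.

Condition on the sample, and apply Theorem 5 with parameter $\delta'$ to the empirical moments divided by $2\sqrt\nu$. A $\delta'$-symmetry of these tensors is a $\delta$-symmetry of the true source moments. If the true moments are $\delta$-rigid, these tensors are $\delta'$-rigid. Both claims now follow from $|\hat\beta_t-\beta_t|\le|\hat\beta_s-\beta_s|+|M\beta_s-R\beta_s|$. □

## 4. The Algorithm and Its Analysis

### 4.1. Preliminaries

Write $V=\mathbb R^k$ and $q=\lceil c\log(k/\delta)\rceil$. Constants and exponents depend only on $r$ and $\kappa$. We write $\tilde O(1)$ for $q^{O(1)}$ and poly for $(k/\delta)^{O(1)}$.

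An event holds *with high probability* if it fails with probability at most $\tilde O(1)e^{-q}$. We use $k^{O(1)}$ such events. We take $c$ so large that they all hold with probability $1-\delta$, and that every dimension below is at most $e^q$. For a random matrix $W$, let $\|W\|_p=(\mathbb E\|W\|^p)^{1/p}$. By Markov's inequality, $\|W\|\le e\|W\|_q$ with high probability.

A *pivot vector* is a pivot or a concatenation of distinct pivots. It satisfies the conditions of Assumption 3 in its own dimension, and its length is at most poly with high probability. Within each construction we build different pivot vectors from different pivots, so they are independent.

A *flattening* of a tensor is a matrix obtained by dividing its legs into two nonempty groups, one for rows and one for columns.

**Lemma 7.** *(Concentration) Let $p\in\{q,2q\}$.*

- *(Slicing) Let a tensor have a row leg, a column leg, and at most $r$ other legs. Suppose every flattening that separates the row leg from the column leg has norm at most $\sigma$. Contracting the other legs with independent pivot vectors gives a matrix $W$ with $\|W\|_p\le\tilde O(1)\sigma$.*
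- *(Averaging) If $W_1,\dots,W_N$ are independent copies of $W$, then $\|\frac1N\sum_lW_l-\mathbb EW\|_p\le O(\sqrt{p/N})\|W\|_p$.*

*Proof.* For fixed matrices $A_i$ and a vector $x$ satisfying the exponential bound in Assumption 3,

$$\Big\|\sum_ix_iA_i\Big\|_p\le O(\kappa\sqrt p)\,\max\Big(\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big)^{1/2}. \tag{2}$$

This is the bound for Gaussian matrix series [Tropp, 2015, Theorem 4.1.1], combined with the tail form of Talagrand's comparison inequality [Vershynin, 2018, Section 8.6]. Applying it to one leg at a time proves the first claim. For the second, symmetrize and apply Equation 2 with random signs. The last factor in Equation 2 is then at most $(\sum_l\|W_l\|^2)^{1/2}$, whose $L^p$ norm is at most $\sqrt N\|W\|_p$. □

We also use an elementary fact. Let $E$ be symmetric, and let $P$ project onto its eigenvalues above a gap of length $\Delta$. Comparing entries in an eigenbasis gives, for every matrix $A$,

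$$|[P,A]|\le|[E,A]|/\Delta,\qquad\text{where }[E,A]=EA-AE. \tag{3}$$

### 4.2. Splitting a Tensor

Let $T$ have order $j$ with $3\le j\le r$, and let $|T|\le1$. For a parameter $\theta>0$, define

$$S=\arg\min\big\{|S-T/\theta|\ :\ \text{every flattening of }S\text{ has norm at most }1\big\}. \tag{4}$$

For each set $\mathcal I$ of legs with $1\le|\mathcal I|\le j-2$, let $S_{\mathcal I}$ be the flattening with rows indexed by $\mathcal I$. Since $j\ge3$, these include all flattenings up to transposition.

Choose a cut in $[1/2,3/4]$ at distance at least $k^{-r}/16$ from every singular value of $S_{\mathcal I}$. The left and right singular vectors above the cut, over all $\mathcal I$, are the *children* of $T$. They are unit tensors of order less than $j$.

**Lemma 8.** *(Splitting) If $g\in O(k)$ satisfies $|g\cdot u-u|\le\eta$ for every child $u$, then*

$$|g\cdot T-T|\le r\sqrt k\,\theta+2k^r\eta .$$

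*The same bound holds for $|Z\circ T|$ if $Z$ is skew-symmetric, $\|Z\|\le1$, and $|Z\circ u|\le\eta$ for every child.*

*Proof.* The feasible set in Equation 4 is an intersection of operator norm balls, each with $0$ in its interior. Its normal cone at $S$ is therefore the sum of their normal cones. The normal cone of one ball is generated by the products $u\otimes v$ of singular pairs with singular value $1$. Hence

$$T=\theta S+\sum_\alpha\lambda_\alpha\,u_\alpha\otimes v_\alpha,\qquad\lambda_\alpha\ge0,$$

where each $(u_\alpha,v_\alpha)$ is such a pair for some $S_{\mathcal I}$, with its legs placed accordingly.

A flattening with $k$ rows shows that $|S|\le\sqrt k$. Thus $\sum_\alpha\lambda_\alpha=\langle T-\theta S,S\rangle\le\sqrt k$. Each $u_\alpha$ and each $v_\alpha$ is a unit combination of at most $k^{r/2}$ orthonormal children, so it moves by at most $k^{r/4}\eta$. Summing over the terms proves both bounds. □

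Starting from the roots $T_1,\dots,T_r$, we split recursively until only vectors and matrices remain. We call these the *leaves*. The resulting forest has depth less than $r$ and $k^{O(1)}$ nodes. It does not depend on the pivots.

By induction, if $g$ moves every leaf by at most $\eta$, then

$$\max_j|g\cdot T_j-T_j|\le k^{c_1}(\theta+\eta) \tag{5}$$

for a constant $c_1$. The corresponding statement holds for $Z\circ T_j$. We fix $\theta=\delta k^{-c_1}/2$.

### 4.3. Turning Pivots into Operators

We must now find the target counterpart of each child. Fix a node and a set $\mathcal I$. Let $\mathcal A\subset V^{\otimes\mathcal I}$ be the span of the left singular vectors above the cut, and let $P$ project onto $\mathcal A$. In this subsection and the next, operators have domain $\mathcal A$. We extend them by zero on $\mathcal A^\perp$ when needed.

We first reduce to a tensor with three legs. The map $J_0=S_{\mathcal I}^\top P$ satisfies $J_0^\top J_0\succeq I/4$ on $\mathcal A$, and it has at least two output legs. With $\mathcal A$ regarded as a single leg, all its flattenings have norm at most $1$.

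Keep two output legs and contract any others with pivots. Doing this $N$ times gives maps $J^{(l)}:\mathcal A\to V\otimes V$ with $\mathbb E[J^{(l)\top}J^{(l)}]\succeq I/4$. Stack them as

$$J=\sqrt{8/N}\,\sum_lJ^{(l)}\otimes e_l:\ \mathcal A\to V\otimes V^N .$$

By Lemma 7, we can fix $N=\tilde O(1)$ and $1\le K=\tilde O(1)$ so that, with high probability,

$$J^\top J\succeq I,\qquad\text{and all three flattenings of }J\text{ have norm at most }K. \tag{6}$$

We condition on such a $J$ from now on.

An operator on $\mathcal A$ can be formed by joining two copies of $J$ along one output leg, and contracting the other output legs with pivots. The right leg to join, and the right scale, can vary across $\mathcal A$. One convex program makes all these choices.

Let $\tau=1/(6K\sqrt k)$. For symmetric operators $G_1$ on $V$ and $G_2$ on $V^N$, write $G=G_1\otimes I+I\otimes G_2$, and solve

$$\min_{G_1,G_2\succeq\tau I}\ \operatorname{tr}(J^\top G^{-1}J)+\sum_{i=1}^2\Big(\operatorname{tr}G_i+\frac\tau2|G_i|^2\Big). \tag{7}$$

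Set $F=G^{-1}J$. With pivot vectors $x,y\in V^N$ and $x',y'\in V$, define the *probe*

$$Q=F^\top\big(G_1\otimes xy^\top+x'y'^\top\otimes G_2\big)F . \tag{8}$$

**Lemma 9.** *(Probes) There is a $K_1=\tilde O(1)$, $K_1\ge1$, such that:*

*(a) $\mathbb E[Q^\top Q]\succeq I/4$;*

*(b) $\mathbb E\langle Q,Z\rangle^2\le K_1^2|Z|^2$ for every operator $Z$ on $\mathcal A$;*

*(c) $\|Q\|_{2q}\le K_1$.*

Parts (a) and (c) say that probes act on all of $\mathcal A$ at about the same scale. Part (b) says that they are not concentrated near any fixed operator.

*Proof.* Let $\rho_1$ and $\rho_2$ be the partial traces of $FF^\top$ that act on $V$ and on $V^N$. The optimality conditions for Equation 7 are

$$\Lambda_i:=I+\tau G_i-\rho_i\succeq0,\qquad\Lambda_iG_i=\tau\Lambda_i .$$

Let $u$ be a unit eigenvector of $G_1$ with eigenvalue $h>\tau$. Then $\Lambda_1u=0$, so

$$1\le u^\top\rho_1u=|(hI+G_2)^{-1}(u^\top\otimes I)J|^2\le K^2/h^2 .$$

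The same argument applies to $G_2$. Therefore

$$\|G_i\|\le K,\qquad\rho_i\preceq2I,\qquad\Lambda_i\preceq2I,\qquad|F|^2=\operatorname{tr}\rho_1\le2k .$$

The two summands of $G$ are positive and commute, and $GF=J$. Hence

$$\tfrac12J^\top J\preceq F^\top(G_1^2\otimes I+I\otimes G_2^2)F\preceq J^\top J\preceq K^2I . \tag{9}$$

Let $F_i=(I\otimes e_i^\top)F$, so that $\rho_1=\sum_iF_iF_i^\top$ and $(\rho_2)_{il}=\langle F_i,F_l\rangle$. The first term of $Q$ is

$$Q^{(1)}=\sum_{i,l}x_iy_l\,F_i^\top G_1F_l .$$

The second term has the same form with the two legs exchanged. The two terms are independent and centered, so for (b) and (c) it suffices to treat the first.

*(a)* Both $x$ and $y$ have covariance at least $I$, so

$$\mathbb E[Q^{(1)\top}Q^{(1)}]\succeq F^\top(G_1\rho_1G_1\otimes I)F .$$

Also $G_i\rho_iG_i=G_i^2+\tau G_i^3-\tau^2\Lambda_i\succeq G_i^2-2\tau^2I$. Adding the two terms and using Equation 9 gives $\mathbb E[Q^\top Q]\succeq(\frac12-8\tau^2k)I\succeq I/4$.

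*(b)* The covariances are at most $\kappa^2I$. By $\rho_2\preceq2I$ and Equation 9,

$$\mathbb E\langle Q^{(1)},Z\rangle^2\le\kappa^4\sum_{i,l}\langle F_i,G_1F_lZ^\top\rangle^2\le2\kappa^4\sum_l|G_1F_lZ^\top|^2\le2\kappa^4K^2|Z|^2 .$$

*(c)* By slicing, it suffices to bound four flattenings of the array of matrices $F_i^\top G_1F_l$.

If $i$ and $l$ both join the rows, or both join the columns, the squared norm is $\|F^\top(G_1\rho_1G_1\otimes I)F\|\le2K^2$.

If $i$ joins the rows and $l$ the columns, the flattening is $[F_1,F_2,\dots]^\top G_1[F_1,F_2,\dots]$. Its norm is at most $\|\rho_1\|\|G_1\|\le2K$.

In the remaining case we test against families $v=(v_i)$ and $w=(w_l)$ of vectors in $\mathcal A$. In an orthonormal basis $(e_\alpha)$ of $\mathcal A$,

$$\sum_{i,l}w_l^\top F_i^\top G_1F_lv_i=\sum_{\alpha,\alpha'}\Big\langle\sum_iv_i(\alpha')F_ie_\alpha,\ G_1\sum_lw_l(\alpha)F_le_{\alpha'}\Big\rangle .$$

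The squared lengths of the left vectors sum to $\sum_{\alpha'}|\sum_iv_i(\alpha')F_i|^2\le2|v|^2$, and likewise for $w$. By Cauchy–Schwarz, this flattening has norm at most $2K$. □

### 4.4. A Well-Conditioned Linear System

Besides probes we use *test vectors* $z=J^\top(x\otimes y)\in\mathcal A$, for pivot vectors $x\in V$ and $y\in V^N$. We will show that an operator which nearly commutes with a few probes, and nearly annihilates a few test vectors, must be small.

**Definition** Let $\mathcal D$ be a linear space of matrices with orthonormal basis $(Z_\alpha)$. Its *width* is

$$w(\mathcal D)=\big\|[Z_1,Z_2,\dots]\big\|=\Big\|\sum_\alpha Z_\alpha Z_\alpha^\top\Big\|^{1/2}.$$

The width does not depend on the basis. It controls how many random vectors are needed to detect every element of $\mathcal D$.

**Lemma 10.** *(Testing) Let $\mathcal D$ be fixed, with $w(\mathcal D)=\tilde O(1)$. Let $z=\Gamma x$, where $x$ is a pivot vector, $\Gamma$ is independent of $x$, $\|\Gamma\|_{2q}=\tilde O(1)$, and $\mathbb E[zz^\top]\succeq I$. Then $\tilde O(1)$ independent copies of $z$ satisfy, with high probability,*

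$$|Z|\le2\max_l|Zz_l|\quad\text{for all }Z\in\mathcal D .$$

*Proof.* Let $W$ have columns $Z_\alpha z$. Given $\Gamma$, this matrix is linear in $x$, and the last factor in Equation 2 is at most $\|\Gamma\|\max(w(\mathcal D),1)$. So $\|W\|_{2q}=\tilde O(1)$. Also $\mathbb E[W^\top W]\succeq I$. By averaging, the mean of $\tilde O(1)$ copies of $W^\top W$ is at least $I/4$ with high probability. □

Test vectors satisfy these hypotheses with $\Gamma=J^\top(I\otimes y)$, by Equation 6 and slicing.

**Lemma 11.** *(Pinning) With high probability, $\tilde O(1)$ independent probes $Q_l$ and test vectors $z_l$ satisfy, for every operator $Z$ on $\mathcal A$,*

$$|Z|\le\mathrm{poly}\cdot\mathrm{res}(Z),\qquad\text{where }\ \mathrm{res}(Z)=\max_l|[Z,Q_l]|+\max_l|Zz_l| .$$

*Proof.* We construct spaces of decreasing width, each close to every operator with a small residual. Each step uses a fresh batch of $N_1=\tilde O(1)$ probes. For one batch, define

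$$\Sigma=\frac1{N_1}\sum_lQ_l^\top Q_l,\qquad\Psi(Z)=\Sigma^{-1}\,\frac1{N_1}\sum_lQ_l^\top ZQ_l .$$

With high probability $\Sigma\succeq I/8$ and all $\|Q_l\|\le eK_1$. Then, with $B=8e^2K_1^2$,

$$|\Psi(Z)|\le B|Z|,\qquad|\Psi(Z)-Z|\le B\,\mathrm{res}(Z). \tag{10}$$

*One batch reduces the width.* Let $\mathcal D$ be independent of the batch, with orthonormal basis $(Z_\alpha)$. Consider the block row $W=[Q^\top Z_\alpha Q]_\alpha$. By Lemma 9(c), $\|W\|_q\le K_1^2w(\mathcal D)$.

Its mean is much smaller. By duality, Lemma 9(b) gives $|\mathbb E[\xi Q]|^2\le K_1^2\,\mathbb E\xi^2$ for any scalar random variable $\xi$. Completing $(Z_\alpha)$ to an orthonormal basis of all operators can only increase $|v^\top\mathbb EW|$. The resulting value is the same for every complete basis, so we may use the matrix units. For a unit vector $v$ this gives

$$|v^\top\mathbb EW|^2\le\sum_i\big|\mathbb E[(Qv)_i\,Q]\big|^2\le K_1^2\,\mathbb E|Qv|^2\le K_1^4 .$$

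By averaging, a suitable $N_1$ gives, with high probability,

$$\big\|[\Psi(Z_\alpha)]_\alpha\big\|\le8K_1^2+\frac{w(\mathcal D)}{2q}. \tag{11}$$

*The sequence of spaces.* Let $\mathcal D_0$ consist of all operators on $\mathcal A$, so that $w(\mathcal D_0)=\sqrt{\dim\mathcal A}$. Given $\mathcal D_j$, draw a fresh batch. Let $\mathcal D_j'\subset\mathcal D_j$ be spanned by the right singular vectors of $(\Psi-\mathrm{id})|_{\mathcal D_j}$ with singular value at most $1/2$. Put $\mathcal D_{j+1}=\Psi(\mathcal D_j')$.

All singular values of $\Psi|_{\mathcal D_j'}$ are at least $1/2$. Its right singular vectors are therefore mapped to orthogonal matrices of length at least $1/2$, which span $\mathcal D_{j+1}$. The left side of Equation 11 does not depend on the basis of $\mathcal D_j$, so

$$w(\mathcal D_{j+1})\le16K_1^2+w(\mathcal D_j)/q .$$

After $L=\lceil\log(\dim\mathcal A)/\log q\rceil$ steps we have $w(\mathcal D_L)=\tilde O(1)$.

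*Operators with a small residual stay close.* Fix any $Z$. Let $Z_j$ and $Z_j'$ be its projections onto $\mathcal D_j$ and $\mathcal D_j'$, and let $\Delta_j=|Z-Z_j|$. By the definition of $\mathcal D_j'$ and Equation 10,

$$|Z_j-Z_j'|\le2|\Psi(Z_j)-Z_j|\le2B\,\mathrm{res}(Z)+4B\Delta_j .$$

Hence

$$\Delta_{j+1}\le|Z-\Psi(Z_j')|\le B\,\mathrm{res}(Z)+B|Z-Z_j'|\le5B^2\big(\Delta_j+\mathrm{res}(Z)\big).$$

Since $\Delta_0=0$, we obtain $\Delta_L\le(10B^2)^L\,\mathrm{res}(Z)$. This factor is poly, because $B=q^{O(1)}$ and $q^L\le q\dim\mathcal A$.

Finally, apply Lemma 10 to $\mathcal D_L$. It gives $|Z_L|\le2\,\mathrm{res}(Z)+2\Delta_L\max_l|z_l|$. The test vectors have length at most poly with high probability, which completes the proof. □

### 4.5. The Algorithm

The algorithm assigns to each node $T$ of the forest a counterpart $T'$, intended to approximate $R\cdot T$. The counterparts of the roots are given.

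1. Build the forest of Section 4.2 from the source tensors.
2. Visit the internal nodes from the roots downward. For each node $T$ and each set $\mathcal I$:
   - Compute $S,P,Q_l,z_l$ from $T$ and the $a_i$.
   - Compute $S',P',Q_l',z_l'$ from $T'$ and the $b_i$, with the same formulas, parameters and cut.
   - Find by least squares a linear map $U:\mathcal A\to V^{\otimes\mathcal I}$ with
   $$UQ_l=Q_l'U,\qquad Uz_l=z_l',\qquad(I-P')U=0. \tag{12}$$
   - For each pair of children $(u,v)$ with singular value $\sigma$, set $u'=Uu$ and $v'=S_{\mathcal I}'^\top u'/\sigma$.
3. Over matrices with $\|M\|\le1$, minimize the largest of the residuals
$$|Mv-v'|,\qquad|MA-A'M|,\qquad|MA^\top-A'^\top M| .$$
Here $(A,A')$ ranges over the matrix leaves and their counterparts. The pair $(v,v')$ ranges over the vector leaves and over all pivots $(a_i,b_i)$.

The forest is independent of the pivots. Every node and every $\mathcal I$ can therefore reuse the same $\tilde O(1)$ pivots, at the cost of a union bound.

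*Proof of Theorem 5.* Assume that all the high probability events above hold. They depend only on the source tensors and the $a_i$.

*The counterparts are accurate.* Suppose that $|T'-R\cdot T|$ and all $|b_i-Ra_i|$ are at most $\epsilon$. Let $R_{\mathcal I}=R^{\otimes\mathcal I}$.

Equations 4 and 7 have unique solutions, and every construction commutes with orthogonal changes of coordinates. So if $\epsilon=0$, then

$$S'=R\cdot S,\qquad P'=R_{\mathcal I}PR_{\mathcal I}^\top,\qquad Q_l'=R_{\mathcal I}Q_lR_{\mathcal I}^\top,\qquad z_l'=R_{\mathcal I}z_l .$$

For $\epsilon$ below a suitable inverse polynomial, these identities hold with error $\mathrm{poly}\cdot\epsilon$, for the following reasons.

- Projection onto a convex set is nonexpansive, so $S$ is $1/\theta$-Lipschitz in $T$.
- The cut has an inverse polynomial gap, so the Davis–Kahan theorem controls $P$.
- The objective in Equation 7 is $\tau$-strongly convex. Replacing $J$ by $\tilde J$ changes its gradient by at most $(|J|+|\tilde J|)|J-\tilde J|/\tau^2$, so the minimizer moves by at most $1/\tau$ times this amount.
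- The remaining operations are products of factors of norm at most poly, and the inversion of $G\succeq2\tau I$.

It follows that $R_{\mathcal I}|_{\mathcal A}$ solves Equation 12 with residual $\mathrm{poly}\cdot\epsilon$.

When $\epsilon=0$, the linear part of that system has least singular value at least $1/\mathrm{poly}$. Indeed, the third equation controls the component of $R_{\mathcal I}^\top U$ with values in $\mathcal A^\perp$, and Lemma 11 controls the component with values in $\mathcal A$. This bound survives the perturbation. Hence $|U-R_{\mathcal I}|_{\mathcal A}|\le\mathrm{poly}\cdot\epsilon$. As $\sigma\ge1/2$, the counterparts of all children have error $\mathrm{poly}\cdot\epsilon$.

There are fewer than $r$ levels. So for any prescribed $\eta=(\delta/k)^{c_2}$, a large enough $C$ makes the error of every leaf and every pivot at most $\eta$.

*Optimal Transfer.* The matrix $R$ has value at most $\eta$ in Step 3. We solve that step to accuracy $\eta$, so $M$ has value at most $2\eta$. Let $O=R^\top M$. For all $v$ and $A$ in Step 3, each of $|Ov-v|$, $|[O,A]|$ and $|[O^\top,A]|$ is at most $3\eta$.

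Put $E=(O-I)^\top(O-I)$. Since $\|O-I\|\le2$,

$$|Ev|\le6\eta,\qquad|[E,A]|\le12\eta . \tag{13}$$

The interval $[\delta^2/2,\delta^2]$ contains a gap of length $\delta^2/(2k+2)$ in the spectrum of $E$. Let $P_E$ project onto the eigenvalues above this gap, and let $g=I-2P_E$.

We have $|P_Ev|\le12\eta/\delta^2$, and Equation 3 bounds $|[P_E,A]|$. So the reflection $g$ moves every leaf and every pivot by $O(k\eta/\delta^2)$. For large $c_2$, Equation 5 shows that $g$ is a $\delta$-symmetry. For every $\beta$,

$$|M\beta-R\beta|=|(O-I)\beta|\le2|P_E\beta|+\delta|\beta|=|g\beta-\beta|+\delta|\beta| .$$

*Perfect Transfer.* Define a seminorm on $k\times k$ matrices by

$$\ell(Z)^2=\sum_A|[Z,A]|^2+\sum_v|Zv|^2,$$

where the sums run over the leaves only. It satisfies $\ell(ZZ')\le\|Z\|\ell(Z')+\|Z'\|\ell(Z)$. Rigidity and the infinitesimal form of Equation 5 give $\ell(Z)\ge\theta|Z|$ for every skew-symmetric $Z$.

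Consider the quadratic form $\ell^2$ on symmetric matrices. Let $\mathcal D$ be the span of its eigenvectors with eigenvalue at most $\zeta^2$, and let $(Z_\alpha)$ be an orthonormal basis of $\mathcal D$. Commutators of symmetric matrices are skew-symmetric, so

$$|[Z_\alpha,Z_{\alpha'}]|\le\xi:=4\zeta/\theta .$$

We claim that $w(\mathcal D)^2\le3$ for a suitable $\zeta=1/\mathrm{poly}$.

Suppose instead that $\Omega=\sum_\alpha Z_\alpha^2$ has an eigenvalue above $3$. Let $P_\Omega$ project onto its eigenvalues above a gap of length $1/(k+1)$ in $[2,3]$. By Equation 3, $|[P_\Omega,Z_\alpha]|\le k^{O(1)}\xi$. The compressions $\bar Z_\alpha=P_\Omega Z_\alpha P_\Omega$ therefore commute up to $k^{O(1)}\xi$. Also $\bar\Omega=\sum_\alpha\bar Z_\alpha^2$ is within $k^{O(1)}\xi$ of $P_\Omega\Omega P_\Omega$.

Let $\Theta=\sum_\alpha\mathrm{vec}(\bar Z_\alpha)\,\mathrm{vec}(\bar Z_\alpha)^\top$. This is a compression of a projection, so $0\preceq\Theta\preceq I$. By Cauchy–Schwarz,

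$$\sum_{\alpha,\alpha'}\operatorname{tr}(\bar Z_\alpha\bar Z_{\alpha'}\bar Z_\alpha\bar Z_{\alpha'})=\sum_{h,i,j,l}\Theta_{hi,jl}\,\Theta_{ij,lh}\le|\Theta|^2\le\operatorname{tr}\Theta=\operatorname{tr}\bar\Omega .$$

Expanding the commutators now gives

$$\sum_{\alpha,\alpha'}|[\bar Z_\alpha,\bar Z_{\alpha'}]|^2\ge2\operatorname{tr}(\bar\Omega^2-\bar\Omega)\ge4-k^{O(1)}\xi .$$

The left side is at most $k^{O(1)}\xi^2$. This is a contradiction for small $\xi$, and the claim follows.

The space $\mathcal D$ does not depend on the pivots or on $\eta$. So Lemma 10 applies to it with $\Gamma=I$, and we add this event to those already assumed. By Equation 13, $E$ is within $\ell(E)/\zeta\le\mathrm{poly}\cdot\eta$ of $\mathcal D$, and $|Ea_i|\le6\eta$ for all $i$. Hence $|E|\le\mathrm{poly}\cdot\eta$. For large $c_2$ we conclude that $\|M-R\|^2=\|E\|\le\delta^2$.

*Running time.* The algorithm solves polynomially many singular value problems, least squares problems and semidefinite programs. Each has polynomial size and is needed only to inverse polynomial accuracy. Equation 7 and the squared objective in Equation 4 are strongly convex, so their numerical errors are perturbations of the kind bounded above. Lemma 8 also tolerates such errors. The cut is at most $3/4$, so the exact singular vectors of value $1$ stay within a constant multiple of the error of the span of the computed children. □

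## References

M. Artetxe, G. Labaka, and E. Agirre. Learning bilingual word embeddings with (almost) no bilingual data. In *ACL*, 2017.

A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

J. Blitzer, R. McDonald, and F. Pereira. Domain adaptation with structural correspondence learning. In *EMNLP*, 2006.

J. Blitzer, D. Foster, and S. Kakade. Zero-shot domain adaptation: a multi-view approach. Technical Report TTI-TR-2009-1, TTI-Chicago, 2009.

J. Blitzer, D. Foster, and S. Kakade. Domain adaptation with coupled subspaces. In *AISTATS*, 2011.

J. Chizewer, S. Everett, D. Mithal, and Y. Qiao. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*, 2014.

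D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57, 2011.

I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. In *ICML*, 2022.

U. Haagerup and G. Pisier. Bounded linear operators between C*-algebras. *Duke Mathematical Journal*, 71, 1993.

F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29, 1991.

T. Mikolov, Q. Le, and I. Sutskever. Exploiting similarities among languages for machine translation. arXiv:1309.4168, 2013.

S. Shrestha, S. Timilsina, H.-S. Nguyen, and X. Fu. Domain transfer becomes identifiable via a single alignment. In *ICML*, 2026.

N. Sturma, C. Squires, M. Drton, and C. Uhler. Unpaired multi-domain causal representation learning. In *NeurIPS*, 2023.

S. Syrota, A. Lopez i Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

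S. Timilsina, S. Shrestha, and X. Fu. Identifiable shared component analysis of unpaired multimodal mixtures. In *NeurIPS*, 2024.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
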